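# Adaptive Momentum Can Be Trapped by Saddle Points: A Tight Step-Size Threshold for FedAdamom

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamom is a federated optimizer that adapts the momentum coefficient of each parameter in order to leave saddle points quickly. We show that this adaptation can make a saddle attract an open set of initial points, even with identical clients and exact gradients. Let $d\ge2$ be the dimension, fix the second-moment decay, and cap the momentum at $1-\epsilon$ with $\epsilon$ small. On $L$-smooth, strongly convex–concave saddles of condition number at most 3, the threshold on the effective step size below which almost every run escapes is $\Theta(\epsilon^{3/2}/(L\sqrt d))$. Constant momentum needs no restriction involving $d$. Softening the adaptation to any power $p>0$ only changes the exponent $3/2$ to $1+1/(2p)$. The losses attaining the threshold need not be twice differentiable at the saddle, but for larger steps we also trap FedAdamom on an exact quadratic with $d-1$ directions of negative curvature. Finally, for steps in the trapping range and Gaussian noise of small variance $\sigma^2$, we construct a ridge, depending on $\sigma$, that FedAvg leaves in $O(\log(1/\sigma))$ rounds while FedAdamom needs $\Omega(\sigma^{-2}/\log(1/\sigma))$.

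## 1. Introduction

In federated learning (FL), clients take local gradient steps and a server turns their averaged update into a new model. FedAvg [3] applies the update directly, FedAvgM [4] adds momentum, and FedAdam [5] also rescales each coordinate.

Hou et al. [1] compare these methods through a diffusion approximation. They argue that rescaling helps at saddle points but weakens the preference for flat minima. Their algorithm, FedAdamom, keeps one learning rate and gives more momentum to coordinates with small gradients. The predicted momentum drift at a saddle then no longer depends on the curvature of the escape direction.

This prediction treats the momentum coefficients as constants near the saddle. In the algorithm they respond to the trajectory. When an iterate starts to slide off a ridge, its sideways gradient grows, so its momentum coefficient falls and it forgets its stored velocity sooner. We show that this braking can outweigh the larger gradient and return the iterate to the ridge.

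Our results concern identical clients, zero initial buffers, a fixed second-moment decay, a server learning rate of at least one, and any number of local steps. Write $h$ for the effective step size. Our contributions are as follows:

- **An escape guarantee.** With exact gradients, FedAdamom escapes well-conditioned convex–concave saddles from almost every initial point if $hL\le c\,\epsilon^{3/2}/\sqrt d$ (Theorem 1).
- **A matching lower bound.** For small $\epsilon$ and every $d\ge2$, this condition cannot be relaxed by more than a constant factor (Theorem 2). Every constant momentum in the permitted range escapes the same example. Both bounds extend to all power-law adaptation rules.
- **A separation under noise.** On a ridge chosen according to the noise level, the escape time is polynomial in $1/\sigma$ for FedAdamom and logarithmic for FedAvg (Theorem 3).
- **A quadratic trap.** For $hL$ between order $\epsilon$ and a small constant, noise-free FedAdamom converges to the saddle of an explicit quadratic from an open cone (Theorem 4).

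## 2. Related Work

**Adaptive Momentum** Parameter-wise momentum, and the momentum-drift argument for it, come from the Adai optimizer of Xie et al. [2]. FedAdamom uses this rule on the server, without Adai's extra scale factor and bias correction. Both papers analyze saddles by a diffusion approximation started at the saddle. Their convergence theorems concern the gradient norm, so they do not distinguish saddles from minima.

**Saddle Avoidance** Under suitable smoothness and step-size conditions, almost every run avoids strict saddles for gradient descent [6], the heavy-ball method [7], AdaGrad [8], and a stabilized line search [9]. Noise-driven escape has been proved for adaptive learning rates and for momentum [10, 11]. These results do not cover FedAdamom. Its update contains a ratio equal to $0/0$ at the saddle, which obstructs the usual stable-manifold argument.

**Counterexamples** The closest negative result we know is by Ziyin et al. [12], who make SGD and AMSGrad converge to a local maximum through multiplicative noise. Our Theorems 2 and 4 use no noise. Du et al. [13] slow gradient descent with a chain of saddles, all of which it eventually leaves. Gradient descent can itself be trapped at exceptional step sizes or on functions that are not $C^2$; see [9]. It escapes all of our examples. We know of no earlier trap or tight escape threshold for parameter-wise momentum.

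**Techniques** We borrow the shifted iterate of heavy-ball analysis [14], invariant cones from hyperbolic dynamics, and the localization and coupling arguments of Jin et al. [15]. Stabilization by fast oscillation goes back to Kapitza's pendulum [16]. Reddi et al. [17] used rare large gradients to defeat Adam.

## 3. Preliminaries

### 3.1. Problem setting

All clients have the same loss $f:\mathbb R^d\to\mathbb R$, so client sampling plays no role. From $x^0=x$, a client takes $K$ steps $x^{k+1}=x^k-\eta_l\nabla f(x^k)$. Its update is $-K\eta_l\,g(x)$, where
$$g(x)=\frac1K\sum_{k<K}\nabla f(x^k).$$
The server learning rate is $\eta\ge1$, and the effective step size is $h=\eta K\eta_l$.

Fix $p>0$, $\beta_2\in[0,1)$ and $\epsilon\in(0,1]$. Starting from $m_{-1}=v_{-1}=0$, the server computes, coordinate by coordinate,
$$
\begin{cases}
g_t=g(x_t)+\xi_t,\\
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
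\alpha_t=\operatorname{clip}_{[\epsilon,1]}\big((v_t/\bar v_t)^p\big),\\
m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_t,\\
x_{t+1}=x_t-hm_t.
\end{cases}\tag{1}
$$
Here $\bar v_t$ is the mean of the entries of $v_t$, and $\alpha_t=1$ if $v_t=0$. The noise $\xi_t$ is zero unless stated otherwise. For $K=1$ it represents the averaged minibatch noise.

The case $p=1$ is FedAdamom [1, Algorithm 1], with $\beta_{1,t}=1-\alpha_t$ and rescaled buffers. Replacing $\alpha_t$ by a constant $\alpha$ gives FedAvgM, up to rescaling the step, and $\alpha=1$ gives FedAvg. We write
$$\theta=\epsilon^{1/(2p)}/\sqrt d.$$
The lower clip is reached when a coordinate carries about a fraction $\theta$ of the gradient norm.

### 3.2. Saddle landscapes

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz. There are $\mu>0$ and an orthogonal splitting $\mathbb R^d=E_+\oplus E_-$ with $E_-\ne\{0\}$ such that, for $J=\pm I$ on $E_\pm$,*
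$$\langle J(x'-x),\nabla f(x')-\nabla f(x)\rangle\ge\mu\|x'-x\|^2\qquad\text{for all }x,x'.$$

Such a loss is strongly convex along $E_+$ and strongly concave along $E_-$. It has exactly one critical point, because $J\nabla f$ is strongly monotone. We call $L/\mu$ its condition number. Every nondegenerate quadratic saddle satisfies the assumption.

## 4. Saddle Dynamics of Adaptive Momentum

In this section, we locate the step size at which escape stops being guaranteed.

### 4.1. Dynamics Below the Threshold

**Theorem 1.** *There is $c=c(p,\beta_2)>0$ with the following property. Suppose that Assumption 1 holds and*
$$hL\le c\,(\mu/L)^2\,\epsilon\theta .$$
*Then any two runs of (1) from noncritical points with $x_0'-x_0\in E_-$ satisfy*
$$\|x_t'-x_t\|^2\ge\tfrac14(1+h\mu/4)^t\,\|x_0'-x_0\|^2 .$$
*In particular, the run from almost every initial point is unbounded. For a constant coefficient $\alpha\in(0,1]$, the same conclusions hold when $hL\le c\,(\mu/L)^2\alpha$.*

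The proof is in Appendix A. For FedAdamom, $\epsilon\theta=\epsilon^{3/2}/\sqrt d$. The condition is stricter, by the factor $\theta$, than the one for the heaviest permitted constant momentum. We next show that this factor is necessary.

### 4.2. Dynamics Above the Threshold

Let $H=\operatorname{diag}(1,-1,2,\dots,2)$.

**Theorem 2.** *For every $p>0$, $\beta_2\in[0,1)$ and $\delta\in(0,1/4]$ there is $\iota\in(0,1)$ with the following property. Suppose that $d\ge2$, $\lambda>0$, and $r=h\lambda$ satisfies*
$$\epsilon\le\iota^2,\qquad \epsilon\theta/\iota^2\le r\le\iota\epsilon.\tag{2}$$
*Then there is a loss $f$ with $\nabla f(0)=0$ such that:*

1. *The map $x\mapsto\nabla f(x)-\lambda Hx$ is $\delta\lambda$-Lipschitz. Hence Assumption 1 holds with $\mu=3\lambda/4$ and $L=9\lambda/4$.*
2. *Iteration (1) converges geometrically to the saddle $0$ from every point of a nonempty open cone.*
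3. *With any constant $\alpha\in[\epsilon,1]$ in place of $\alpha_t$, almost every run is unbounded.*

The proof is in Appendix B. Once $\epsilon\le\min\{\iota^2,\iota^{6p}\}$, the range (2) is nonempty in every dimension. Taking its left endpoint and combining with Theorem 1 gives the threshold.

**Corollary 1.** *Let $h^*$ be the supremum of the numbers $\bar h$ such that, whenever Assumption 1 holds with $L/\mu\le3$ and $hL\le\bar h$, iteration (1) converges to the saddle only from a null set. For all $d\ge2$ and $\epsilon\le\epsilon_0(p,\beta_2)$,*
$$h^*=\Theta\big(\epsilon^{1+1/(2p)}\,d^{-1/2}\big),$$
*with constants depending only on $p$ and $\beta_2$.*

**Mechanism** The example is a ridge with a faint corrugation. As the iterate descends the ridge, its normalized sideways force is $w(\phi)+U$. Here $w$ is periodic, $\phi$ is a rapidly moving phase, and $U$ is the offset from a fixed line. The buffer weights each force by its $2p$-th power, so the sideways velocity approaches
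$$\Phi(U)=\frac{\int_0^1(w(\phi)+U)^{2p+1}\,d\phi}{\int_0^1(w(\phi)+U)^{2p}\,d\phi}.\tag{3}$$
For constant momentum, which corresponds to $p=0$, we have $\Phi'=1$, and an offset reinforces itself. For every $p>0$, a profile with short tall peaks makes $\Phi'$ negative. Increasing $U$ then shifts so much weight to the small forces that the velocity drops.

**Consequences** The convergence theorem of [1] uses $\eta_l$ of order $1/(LK\sqrt T)$ and $\eta$ of order $\sqrt{sK}$, for $s$ active clients and $T$ rounds. This gives $hL\asymp\sqrt{sK/T}$, which is below the threshold only when $T\gtrsim sKd/\epsilon^3$.

Random initialization does not remove the trap. An open cone contains arbitrarily large balls, so for any initial distribution some translate of $f$ captures the run with probability as close to one as desired.

The loss in Theorem 2 need not be twice differentiable at the saddle. It can be made $C^\infty$ if we only ask the trapped runs to reach a prescribed, arbitrarily small neighborhood of the saddle (Appendix B.3).

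## 5. Traps with Gaussian Noise and on Quadratics

The diffusion analysis in [1] assumes Gaussian noise and a locally quadratic loss. We show that neither assumption, taken alone, restores fast escape.

### 5.1. Escape Time under Gaussian Noise

Let $\tau$ be the first round at which $f(x_t)\le f(x_0)-\lambda$.

**Theorem 3.** *Fix parameters satisfying (2) for $\delta=1/10$, and let the $\xi_t$ be independent $\mathcal N(0,\sigma^2I)$ vectors. For every small $\sigma$ there are a $3\lambda$-smooth loss $f_\sigma$, everywhere $0.9\lambda$-strongly concave in its second coordinate, and a point $x_0$ with the following property. With probability tending to one as $\sigma\to0$,*
$$\tau\ge\frac{c}{\sigma^2\log(1/\sigma)}\quad\text{for iteration (1)},\qquad \tau\le C\log(1/\sigma)\quad\text{for FedAvg}.$$
*Both methods use the same $x_0$, $K$ and learning rates. The constants $c,C>0$ depend on the fixed parameters but not on $\sigma$.*

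The proof is in Appendix C. For batch size $B$ and $\sigma^2\propto1/B$, the comparison is $\Omega(B/\log B)$ rounds against $O(\log B)$.

### 5.2. Convergence to a Quadratic Saddle

**Theorem 4.** *Let $p=1$. There are an absolute constant $b>0$ and a constant $r_0(\beta_2)>0$ with the following property. Suppose that $d\ge2$ and $\epsilon/2\le r=h\lambda\le r_0$. For $a\in\mathbb R$ and $y\in\mathbb R^{d-1}$, let*
$$f(a,y)=\frac\lambda2\big(a^2-\|y\|^2\big)-\lambda b\sqrt{r/d}\;a\sum_{i=1}^{d-1}y_i.$$
*Then noise-free FedAdamom converges geometrically to the origin from a nonempty open cone.*

The proof is in Appendix D. The Hessian is within $\lambda b\sqrt r$ of $\lambda\operatorname{diag}(1,-1,\dots,-1)$. The saddle therefore has condition number close to one and $d-1$ negative eigenvalues. FedAvg and FedAvgM act linearly here and never shrink a component along a negative eigenvector, so they can converge to the origin only from a line.

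## 6. Conclusion

Parameter-wise momentum can stabilize directions of negative curvature. For small $\epsilon$, its almost-everywhere escape guarantee on well-conditioned convex–concave saddles holds up to $hL$ of order $\epsilon^{1+1/(2p)}/\sqrt d$ and no further.

These are worst-case results, and they do not show how often traps occur in neural networks. We do not determine the threshold within the smaller class of quadratics. We also do not claim a trap for a quadratic with persistent additive noise.

## Appendix A. Proof of Theorem 1

Put $\omega=hL/(\epsilon\theta)\le c(\mu/L)^2$. Constants $C$ depend only on $p$ and $\beta_2$, and $c$ is chosen last. Primes mark the second run and tildes mark differences, as in $\tilde x_t=x_t'-x_t$.

**Step 1: local updates.** Since $K\eta_l\le h$, two local paths satisfy
$$\|\tilde x^k-\tilde x^0\|\le\big((1+\eta_lL)^k-1\big)\|\tilde x^0\|\le2hL\|\tilde x^0\|.$$
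Applying Assumption 1 at each local step and averaging gives
$$\|\tilde g_t\|\le2L\|\tilde x_t\|,\qquad\langle J\tilde x_t,\tilde g_t\rangle\ge\tfrac\mu2\|\tilde x_t\|^2.\tag{4}$$
These bounds hold for the values of $g$ at any two points. In particular, $g$ vanishes only at the critical point.

**Step 2: the lag of the buffer.** Let $e_t=g_t-m_{t-1}$. Then
$$m_t=g_t-(1-\alpha_t)e_t,\qquad e_{t+1}=(1-\alpha_t)e_t+g_{t+1}-g_t.$$
Set $R_t=\|e_t\|/\|g_t\|$, so $R_0=1$. If $R_t\le2$, then $\|m_t\|\le3\|g_t\|$, and hence
$$\|g_{t+1}-g_t\|\le6hL\|g_t\|,\qquad R_{t+1}\le\frac{(1-\epsilon)R_t+6hL}{1-6hL}\le(1-\epsilon/2)R_t+12hL.\tag{5}$$
By induction, for all $t$,
$$R_t\le(1-\epsilon/2)^t+24\omega\theta\le2.\tag{6}$$

**Step 3: the coefficients.** Let $u_t=\sqrt{v_t}/\|\sqrt{v_t}\|$. Since $\alpha_{t,i}=\operatorname{clip}_{[\epsilon,1]}((\sqrt d\,u_{t,i})^{2p})$, the number $\log\alpha_{t,i}$ is a $(2p/\theta)$-Lipschitz function of $u_{t,i}$.

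Each entry of $\sqrt{v_t/(1-\beta_2^{t+1})}$ is a weighted root mean square of past gradient entries, with weight at most $\beta_2^k$ at lag $k$. By (5), $\|g_{t-k}-g_t\|\le((1-6hL)^{-k}-1)\|g_t\|$. Writing $|g_t|$ for the entrywise absolute value, the triangle inequality gives
$$\Big\|\sqrt{v_t/(1-\beta_2^{t+1})}-|g_t|\Big\|^2\le\sum_{k\le t}\beta_2^k\|g_{t-k}-g_t\|^2\le C(hL)^2\|g_t\|^2.$$
Together with (5), this yields $\|u_t-u_{t-1}\|\le ChL$. Therefore
$$\|\log\alpha_t-\log\alpha_{t-1}\|_\infty\le C\omega\epsilon.\tag{7}$$

Let $D_t=\max_{j\le t}\|\tilde x_j\|$. The same triangle inequality and (4) give $\|\sqrt{v_t'}-\sqrt{v_t}\|\le2LD_t$. Each run also satisfies $\|\sqrt{v_t}\|\ge\sqrt{1-\beta_2}\,\|g_t\|$. Hence
$$\|\log\alpha_t'-\log\alpha_t\|_\infty\le\frac{CLD_t}{\theta\max\{\|g_t\|,\|g_t'\|\}}.\tag{8}$$

**Step 4: a shifted difference.** Let $\bar\alpha_t=\max\{\alpha_t,\alpha_t'\}$ entrywise. It also satisfies (7). In a coordinate with $\alpha'\ge\alpha$,
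$$\alpha'e'-\alpha e=\alpha'\big(\tilde e+(1-\alpha/\alpha')e\big),$$
and the other case is symmetric. Subtracting the two updates $m_t=m_{t-1}+\alpha_te_t$ thus gives
$$\tilde m_t=(1-\bar\alpha_t)\tilde m_{t-1}+\bar\alpha_t(\tilde g_t+\nu_t),\qquad|\nu_{t,i}|\le\big|\log(\alpha'_{t,i}/\alpha_{t,i})\big|\,\big(|e_{t,i}|+|e'_{t,i}|\big).$$
By (6) and (8),
$$h\|\nu_t\|\le C\omega\big(hL+\epsilon(1-\epsilon/2)^t\big)D_t.$$

Put $W_t=h\tilde m_t/\bar\alpha_t$ and $W_{-1}=0$. Then
$$W_t=(1-\bar\alpha_t)\frac{\bar\alpha_{t-1}}{\bar\alpha_t}W_{t-1}+h(\tilde g_t+\nu_t).$$
By (7), the entries multiplying $W_{t-1}$ are at most $1-\epsilon/2$. Summing the recursion, and using $\epsilon(t+1)(1-\epsilon/2)^t\le C(1-\epsilon/4)^t$, we obtain
$$\|W_t\|\le C\big(hL/\epsilon+\omega(1-\epsilon/4)^t\big)D_t.$$

Define $\zeta_0=\tilde x_0$ and $\zeta_{t+1}=\tilde x_t-W_t=\tilde x_{t+1}-(1-\bar\alpha_t)W_t$. Substitution gives
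$$\zeta_{t+1}-\zeta_t=-h(\tilde g_t+\nu_t)+(1-\bar\alpha_{t-1}/\bar\alpha_t)W_{t-1}.$$
With $\rho_t=hL+\epsilon(1-\epsilon/4)^t$, it follows that
$$\|\zeta_t-\tilde x_t\|\le C\omega D_t,\qquad\|\zeta_{t+1}-\zeta_t+h\tilde g_t\|\le C\omega\rho_tD_t.\tag{9}$$
In particular $D_t\le2Z_t$, where $Z_t=\max_{j\le t}\|\zeta_j\|$.

**Step 5: an invariant cone.** Let $Q_t=-\langle J\zeta_t,\zeta_t\rangle$. Expanding the squares and using (4) and (9),
$$Q_{t+1}-Q_t\ge h\mu\|\zeta_t\|^2-C\omega\rho_tZ_t^2,\qquad Z_{t+1}^2-Z_t^2\le4hL\|\zeta_t\|^2+C\omega\rho_tZ_t^2.$$
The second inequality gives $Z_t^2\le2e^{5hLt}Z_0^2$. Hence $\sum_t\epsilon(1-\epsilon/4)^tZ_t^2\le CZ_0^2$.

Set $\Lambda_t=Q_t-\frac{\mu}{8L}Z_t^2$. Since $\tilde x_0\in E_-$, we have $\Lambda_0\ge\frac78Z_0^2$. As long as $\Lambda_t\ge0$,
$$\|\zeta_t\|^2\ge\max\Big\{\Lambda_t,\ \frac\mu{8L}Z_t^2\Big\}.\tag{10}$$
The bound $\omega\le c(\mu/L)^2$ then gives
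$$\Lambda_{t+1}-\Lambda_t\ge\frac{h\mu}4\Lambda_t-C\omega\epsilon(1-\epsilon/4)^tZ_t^2.$$
By induction, $\Lambda_t\ge\frac12Z_0^2+\frac{h\mu}4\sum_{j<t}\Lambda_j$, and so $\Lambda_t\ge\frac12(1+h\mu/4)^tZ_0^2$. Equations (9) and (10) give $\|\tilde x_t\|^2\ge\frac12\|\zeta_t\|^2\ge\frac12\Lambda_t$, which is the claimed separation.

The initial points with bounded runs form a Borel set. Each translate of $E_-$ contains at most one noncritical point of this set, so the set is null by Fubini's theorem.

For a constant coefficient $\alpha$, the left sides of (7) and (8) vanish. The same proof then applies with $\epsilon=\alpha$ and $\theta=1$. ∎

## Appendix B. Proof of Theorem 2

Here $C$ and the constants in $O(\cdot)$ depend only on $p,\beta_2,\delta$, and $\iota$ is chosen last. Put $q=2p$, $N=\lceil\iota/\epsilon\rceil$ and $\ell=Nr$. Condition (2) implies
$$1/N\le\iota,\qquad N\epsilon\le2\iota,\qquad\ell\le2\iota^2,\qquad\theta/\ell\le\iota,\qquad\theta\le\iota^3.$$

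### B.1. Construction

**Lemma 1.** *There are a smooth 1-periodic function $w\ge3$ and a number $u_0\in(0,1/2]$, depending only on $p$, such that the function (3) satisfies $\Phi'\le-3$ on $[-u_0,u_0]$.*

*Proof.* With $I_k=\int_0^1w^k$, we have
$$\Phi'(0)=q+1-q\,I_{q+1}I_{q-1}/I_q^2.$$
Let $w$ take the values $3$ and $3A$ on intervals whose lengths are in the ratio $1:A^{-q}$. Then $I_{q+1}I_{q-1}/I_q^2=(1+A)(1+A^{-1})/4$, so $\Phi'(0)<-4$ for large $A$. A sufficiently fine mollification preserves this inequality. Continuity of $\Phi'$ gives $u_0$. ∎

Let $M_*=\Phi(0)$. Choose a smooth compactly supported $\chi$ with $\chi(U)=U$ on $[-1,1]$ and $|\chi''|\max w\le\delta/2$. The last bound can be arranged by replacing $\chi(U)$ with $A\chi(U/A)$ for large $A$.

We treat two slope functions together:
$$S(a)=a\qquad\text{and}\qquad S(a)=\gamma\tanh(a/\gamma),\quad\gamma>0.$$
Both satisfy $0\le S'\le1$ and $|SS''|\le1$, and $0<S(a)\le a$ for $a>0$. No constant below depends on $\gamma$.

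Write $x=(a,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $P(a)=\int_0^aS$. For $a>0$, let $\phi(a)$ be an antiderivative of $1/(\ell S(a))$, and put
$$U=\frac{y+M_*\theta a}{\theta S(a)},\qquad\Xi(a,y)=\theta^2S(a)^2\chi(U)\,w(\phi(a)).$$
Set $\Xi=0$ for $a\le0$. The loss is
$$f=\lambda\Big[P(a)-\tfrac12(y+M_*\theta a)^2+\|z\|^2-\Xi(a,y)\Big].\tag{11}$$

**Lemma 2.** *The map $\nabla f-\lambda(S(a),-y,2z)$ is $\delta\lambda$-Lipschitz and vanishes at $0$.*

*Proof.* For $a>0$ we have $S\partial_aU=M_*-S'U$, $\theta S\partial_yU=1$ and $S\phi'=1/\ell$. Thus
$$\partial_y\Xi=\theta S\chi'w,\qquad\partial_a\Xi=\theta^2S\big[2S'\chi w+(M_*-S'U)\chi'w+\chi w'/\ell\big].$$
Since $U$ is bounded on the support of $\chi$, differentiating again gives
$$|\partial_y^2\Xi|\le\delta/2,\qquad\partial_a\partial_y\Xi=O(\theta/\ell),\qquad\partial_a^2\Xi=O(\theta^2/\ell^2).$$
Also $\Xi=O(a^2)$ and $\nabla\Xi=O(a)$, uniformly in $y$. The extension by zero is therefore $C^1$, and its gradient is $(\delta/2+O(\iota))$-Lipschitz. Replacing $y^2$ by $(y+M_*\theta a)^2$ adds $O(\theta)$ to the Lipschitz constant. ∎

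### B.2. The trapping region

Write $S_j$, $U_j$ and $\phi_j$ for the values at $x_j$.

**Proposition 1.** *Run (1) on (11), with $a_0>0$, $|U_0|<u_0/2$ and $\|z_0\|<\iota S_0/2$. Suppose that $\|\xi_j\|\le r\theta\lambda S_j$ for $j\le t$. Then*
$$a_j>0,\qquad|U_j|\le u_0,\qquad\|z_j\|\le\iota S_j\tag{12}$$
*for all $j\le t+1$. Moreover, $\frac12rS_j\le a_j-a_{j+1}\le\frac32rS_j$ for all $j\le t$.*

*Proof.* By induction we may assume (12) for $j\le t$. All estimates below concern these rounds, and their constants do not depend on $t$.

**Step 1: the effect of one move.** On $\{a>0,\ |U|\le1\}$,
$$\partial_af=\lambda S(1+O(\iota)),\qquad\partial_yf=-\lambda\theta S\,(U+w(\phi)),\qquad\nabla_zf=2\lambda z.$$
Consider a move from this region that decreases $a$ by $\varrho S(1+O(\iota))$ and increases $y$ by $\varrho\theta SM$, where $\varrho\le r$ and $M=O(1)$. It keeps $a$ positive. By the definitions, there is $\kappa\in[0,3/2]$ such that
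$$
\begin{aligned}
S^{\rm new}&=(1-\varrho\kappa)S,\\
\phi^{\rm new}&=\phi-(1+O(\iota))\varrho/\ell,\\
U^{\rm new}&=U+\varrho\big(M-M_*+\kappa U+O(\iota)\big).
\end{aligned}\tag{13}
$$

A local step is such a move, with $\varrho=\eta_l\lambda\le r/K$. Over $K$ local steps, $\log S$ and $U$ change by $O(r)$, and $\phi$ changes by $O(1/N)$. The local path therefore stays in the region. Including $\xi_j$, we get
$$g_j^a=\lambda S_j(1+O(\iota)),\qquad g_j^y=-\lambda\theta S_jG_j,\qquad\|g_j^z-2\lambda z_j\|\le Cr\iota\lambda S_j,\tag{14}$$
where $G_j=w(\phi_j)+U_j+O(\iota)\in[2,C]$.

**Step 2: the server move.** By (12) and (14), $\|g_j\|=\lambda S_j(1+O(\iota))$ and $(g_j^a)^2\ge\|g_j\|^2/d$ in every round so far. Hence $v_j^a\ge\bar v_j$, so $\alpha_j^a=1$ and $m_j^a=g_j^a$. This proves the claim about $a_j-a_{j+1}$.

Let $M_j=-m_j^y/(\lambda\theta S_j)$. Then $M_0=\alpha_0^yG_0$ and
$$M_j=(1-\alpha_j^y)\frac{S_{j-1}}{S_j}M_{j-1}+\alpha_j^yG_j.\tag{15}$$
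Since $1\le S_{j-1}/S_j\le1+2r\le1+\alpha_j^y/2$, induction gives $0\le M_j\le2\max_{i\le j}G_i\le C$. Thus (13) applies to the server move, with $\varrho=r$ and $M=M_j$.

**Step 3: the momentum coefficient.** The ratio $v_j^y/\bar v_j$ is a weighted average of the numbers
$$d\,(g_{j-k}^y)^2/\|g_{j-k}\|^2=\epsilon^{1/p}\big(G_{j-k}^2+O(\iota)\big),\qquad0\le k\le j.$$
The weights are proportional to $\beta_2^k\|g_{j-k}\|^2$. After normalization they are at most $2\beta_2^k(1+2r)^{2k}$, so the mean lag is $O(1)$. By (13), $G_{j-k}=G_j+O((k+1)\iota)$. Therefore
$$\alpha_j^y=\epsilon\big(G_j^q+O(\iota)\big).$$
Neither clip is active, because $2\le G_j\le C$ and $\epsilon\le\iota^2$. Substituting into (15) and using $r\le\iota\epsilon$,
$$M_j-M_{j-1}=\epsilon\big[G_j^q(G_j-M_{j-1})+O(\iota)\big].\tag{16}$$

**Step 4: averaging.** Take a block of rounds from $j$ to $j+N\le t$. Within it, $M$ changes by $O(\iota)$ and $U$ changes by $O(Nr)=O(\iota N\epsilon)$. The phases satisfy $\phi_{j+i}=\phi_j-i/N+O(\iota)$. Summing (16) thus gives a Riemann sum over one period:
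$$M_{j+N}-M_j=N\epsilon\Big[\big(\Phi(U_j)-M_j\big)\int_0^1(w+U_j)^q+O(\iota)\Big].$$
The integral lies in $[1,C]$. Hence $E_j=|M_j-\Phi(U_j)|$ satisfies
$$E_{j+N}\le(1-N\epsilon)E_j+C\iota N\epsilon.$$
Since $E_j\le C$ in the first block, $E_j\le C(e^{-\epsilon j}+\iota)$ for all $j\le t$.

Insert this bound into the last line of (13). Lemma 1 and $\kappa\le3/2$ give
$$|U_{j+1}|\le(1-r)|U_j|+Cr(e^{-\epsilon j}+\iota).$$
Consequently $|U_{t+1}|\le u_0/2+C(r/\epsilon+\iota)\le u_0$.

**Step 5: the remaining coordinates.** Put $n_j=m_j^z/\lambda-2z_j$. Then $z_{j+1}=(1-2r)z_j-rn_j$ and
$$n_j=(1-\alpha_j^z)\big((1+2r)n_{j-1}+4rz_{j-1}\big)+\alpha_j^z\big(g_j^z/\lambda-2z_j\big).$$
By (12) and (14), $\|n_0\|\le C\iota S_0$ and
$$\frac{\|n_j\|}{S_j}\le(1-\epsilon/2)\frac{\|n_{j-1}\|}{S_{j-1}}+Cr\iota.$$
So $\|n_j\|/S_j\le C\iota(e^{-\epsilon j/2}+\iota)$. Since $S_{j+1}\ge(1-3r/2)S_j$,
$$\frac{\|z_{j+1}\|}{S_{j+1}}\le(1-r/2)\frac{\|z_j\|}{S_j}+Cr\iota\big(e^{-\epsilon j/2}+\iota\big).$$
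Summing gives $\|z_{t+1}\|/S_{t+1}\le\iota/2+C\iota^2\le\iota$. This closes the induction. ∎

### B.3. Conclusion of the proof

Take $S(a)=a$. Lemma 2 gives part 1. The initial conditions of Proposition 1 define a nonempty open cone. On it, $\|x_t\|\le2a_t\le2a_0(1-r/2)^t$, which is part 2. Finally, $hL\le\frac94\iota\alpha$ for every $\alpha\ge\epsilon$, so Theorem 1 gives part 3 when $\iota$ is small. ∎

For the $C^\infty$ version, multiply $\Xi$ by $\psi(a/a_{\min})$. Here $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $1$. Applying $a\partial_a$ once or twice to this factor gives bounded functions. Lemma 2 therefore holds uniformly in $a_{\min}$, after decreasing $\iota$ if necessary. The trapped runs are unchanged until $a_t\le2a_{\min}$.

## Appendix C. Proof of Theorem 3

Set
$$\rho=\sigma\sqrt{8d\log(1/\sigma)},\qquad\gamma=\frac{2\rho}{r\theta\lambda},\qquad T=\Big\lfloor\frac1{4r\gamma^2}\Big\rfloor.$$
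Then $T$ has order $\sigma^{-2}/\log(1/\sigma)$. Let $f_\sigma$ be (11) with $S(a)=\gamma\tanh(a/\gamma)$. Lemma 2 gives the stated smoothness and concavity. Start at $a_0=1/\gamma$, $U_0=0$, $z_0=0$.

Since $\Pr(\|\xi_t\|>\rho)\le2d\sigma^4$, the event $\mathcal E=\{\|\xi_t\|\le\rho\text{ for all }t\le T\}$ has probability tending to one.

**Adaptive momentum.** While $a_t\ge\gamma$, we have $S_t\ge\gamma/2$, so on $\mathcal E$ the noise condition of Proposition 1 holds. Each round then decreases $a$ by at most $3r\gamma/2$. By induction, for small $\sigma$ and all $t\le T$, both (12) and $a_0-a_t\le3/(8\gamma)$ hold.

Because $P'\le\gamma$, it follows that $P(a_0)-P(a_t)\le3/8$. By (12), $f_\sigma(x_t)/\lambda=P(a_t)+O(\gamma^2)$. Hence $\tau>T$ on $\mathcal E$.

**FedAvg.** We follow the localization and coupling scheme of [15]. Smoothness gives $\|g(x)-\nabla f_\sigma(x)\|\le6r\|\nabla f_\sigma(x)\|$. The descent lemma and Young's inequality then give
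$$f_\sigma(x_{t+1})\le f_\sigma(x_t)-\frac{\|x_{t+1}-x_t\|^2}{4h}+2h\|\xi_t\|^2.$$
Let $T'=\lceil C_1\log(1/\sigma)\rceil$, which is at most $T$ for small $\sigma$. On $\mathcal E\cap\{\tau>T'\}$,
$$\sum_{t<T'}\|x_{t+1}-x_t\|^2\le4r+8h^2T'\rho^2\le1,$$
and so $\|x_{T'}-x_0\|\le\sqrt{T'}$.

Condition on all the noise except $\xi_0^y$. Two values of $\xi_0^y$ at distance $\nu$ give runs whose difference $\tilde x_1$ lies along the $y$-axis and has length $h\nu$. By Lemma 2 and the local-path bound in Step 1 of Appendix A, for $t\ge1$,
$$\|\tilde x_{t+1}-(I-rH_t)\tilde x_t\|\le\tfrac r8\|\tilde x_t\|,$$
where $H_t=\operatorname{diag}(s_t,-1,2,\dots,2)$ for some $s_t\in[0,1]$.

If $|\tilde y_t|\ge\|(\tilde a_t,\tilde z_t)\|$, this implies
$$|\tilde y_{t+1}|\ge(1+r/2)|\tilde y_t|\ge\|(\tilde a_{t+1},\tilde z_{t+1})\|.$$
So the hypothesis persists, and $|\tilde y_{T'}|\ge h\nu(1+r/2)^{T'-1}$.

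The values of $\xi_0^y$ for which $\|x_{T'}-x_0\|\le\sqrt{T'}$ therefore lie in an interval of length at most $2\sqrt{T'}h^{-1}(1+r/2)^{1-T'}$. For large $C_1$ this length is at most $\sigma^2$, so the interval has Gaussian probability at most $\sigma$. Thus $\Pr(\tau>T')\le\Pr(\mathcal E^c)+\sigma\to0$. ∎

## Appendix D. Proof of Theorem 4

### D.1. A planar system

**Lemma 3.** *There are $b>0$ and $G^\circ$ such that the solution of*
$$\dot G=G-b+M,\qquad\dot M=M+G^2(G-M)\tag{17}$$
*from $(G^\circ,0)$ stays in a compact subset of $\{G>\sqrt2\}$. It converges to an equilibrium whose linearization has eigenvalues with negative real parts.*

*Proof.* Eliminating $M$ gives, for $G>1$,
$$\ddot G+(G^2-2)\dot G+R(G)=0,$$
where
$$R(G)=(G^2-1)(b-\Gamma(G)),\qquad\Gamma(G)=2G+\frac G{G^2-1}.$$
The function $\Gamma$ is strictly convex on $(1,\infty)$ and diverges at both ends. Since $\Gamma'(\sqrt2)=-1$, its minimizer $G_*$ exceeds $\sqrt2$.

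Take $b$ slightly above $\Gamma(G_*)$. On $(1,\infty)$, the function $R$ then has two zeros, with $\sqrt2<G_1<G_2<b$. It is positive exactly between them, and $R'(G_1)>0$. The equilibrium at $G_1$ is linearly stable, because its damping $G_1^2-2$ is also positive.

Let $V'=R$ with $V(G_2)=0$. As $b\downarrow\Gamma(G_*)$,
$$V(\sqrt2)\to\int_{\sqrt2}^{G_*}(G^2-1)\big(\Gamma(G)-\Gamma(G_*)\big)\,dG>0.$$
Fix $b$ with $V(\sqrt2)>0$. The energy $\mathcal H=\dot G^2/2+V(G)$ satisfies $\dot{\mathcal H}=-(G^2-2)\dot G^2$. An orbit that enters
$$\mathcal W=\{\sqrt2<G<G_2,\ \mathcal H<0\}$$
therefore stays in a compact subset of $\mathcal W$. By LaSalle's invariance principle, it converges to the equilibrium at $G_1$.

Consider the orbit through $(G,\dot G)=(G_2,-\zeta)$, where
$$0<\zeta<b-G_2,\qquad\frac{\zeta^2}2<\int_{G_1}^{G_2}(G^2-2)\sqrt{-2V(G)}\,dG.$$
This orbit enters $\mathcal W$. Otherwise it would travel from $G_2$ to $G_1$ with speed at least $\sqrt{-2V(G)}$. It would lose more than its initial energy $\zeta^2/2$ on the way, which puts it in $\mathcal W$ after all.

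Now follow the same orbit backward. Its speed $\Pi=-\dot G$, as a function of $G\ge G_2$, solves
$$\Pi'=G^2-2-R(G)/\Pi,\qquad\Pi(G_2)=\zeta.$$
Since $R\le0$ here, $\Pi$ is increasing and exists on all of $[G_2,b]$. Along this arc $M=b-G-\Pi(G)$, which is positive at $G_2$ and negative at $b$. Let $G^\circ$ be a point where it vanishes. ∎

### D.2. Transfer to the algorithm

Let $F$ be the vector field (17) and $X^*$ the equilibrium of Lemma 3. Choose a compact neighborhood $\mathcal K\subset\{G>\sqrt2\}$ of the closure of the orbit. Put $\vartheta=\sqrt{r/d}$ and
$$G_{t,i}=b+\frac{y_{t,i}}{\vartheta a_t},\qquad M_{t,i}=-\frac{m^y_{t-1,i}}{\lambda\vartheta a_t},\qquad X_{t,i}=(G_{t,i},M_{t,i}).$$
Then $M_{0,i}=0$. Suppose that $a_j>0$ and $X_{j,i}\in\mathcal K$ for all $i$ and all $j\le t$. The implied constants below depend only on $\beta_2$.

We have $\partial_{y_i}f=-\lambda\vartheta aG_i$. Because $d\vartheta^2=r$, we also have $\partial_af=\lambda a(1+O(r))$ whenever the $G_i$ are bounded. Each local step thus changes $\log a$ and every $G_i$ by $O(r/K)$. Hence
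$$g_t^a=\lambda a_t(1+O(r)),\qquad g_{t,i}^y=-\lambda\vartheta a_t\big(G_{t,i}+O(r)\big),\qquad\|g_t\|^2=\lambda^2a_t^2(1+O(r)).$$
It follows that $\alpha_t^a=1$ and $a_{t+1}=a_t(1-r+O(r^2))$. Since $m^y_{t,i}=O(\lambda\vartheta a_t)$, each $G_{t,i}$ changes by $O(r)$ per round.

As in Step 3 of Proposition 1, $v_{t,i}^y/\bar v_t$ is a weighted average of the numbers $r(G_{t-k,i}^2+O(r))$, with mean lag $O(1)$. It therefore equals $r(G_{t,i}^2+O(r))$. For small $r$ this lies in $(2r,1)$, and $2r\ge\epsilon$, so neither clip is active. Substituting into (1),
$$M_{t+1,i}=\frac{a_t}{a_{t+1}}\Big[M_{t,i}+rG_{t,i}^2(G_{t,i}-M_{t,i})+O(r^2)\Big],$$
$$G_{t+1,i}-b=\frac{a_t}{a_{t+1}}(G_{t,i}-b)+rM_{t+1,i}.$$
That is,
$$X_{t+1,i}=X_{t,i}+rF(X_{t,i})+O(r^2).\tag{18}$$

Linear stability provides an inner-product norm $\|\cdot\|_*$, a constant $c>0$, and a closed ball $\mathcal N\subset\mathcal K$ about $X^*$ in that norm, such that for small $r$
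$$\|X+rF(X)-X^*\|_*\le(1-cr)\|X-X^*\|_*\qquad(X\in\mathcal N).$$
For small $r$, recursion (18) therefore maps $\mathcal N$ into itself.

The orbit of Lemma 3 reaches the interior of $\mathcal N$ in finite time. By the discrete Gronwall inequality, there are an open interval $I\ni G^\circ$ and $r_0>0$, both independent of $d$, with the following property. If $r\le r_0$ and every $G_{0,i}\in I$, then all the $X_{t,i}$ stay in $\mathcal K$, enter $\mathcal N$, and remain there. This also justifies, by induction, the hypothesis under which (18) was derived.

Thus $a_t\to0$ geometrically and $y_t/a_t$ stays bounded. The conditions $a_0>0$ and $b+y_{0,i}/(\vartheta a_0)\in I$ for all $i$ define the required open cone. ∎
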